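# Concatenated likelihood can be positively misleading for every species tree topology on six or more taxa

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roch and Steel showed that maximum likelihood on concatenated alignments can converge to the wrong tree under the multispecies coalescent. Their example is a six-taxon caterpillar with a sufficiently small mutation rate, and they conjectured an extension to any number of taxa. We prove that, for the two-state and Jukes–Cantor models, *every* topology on $n\ge6$ taxa is affected at *every* mutation rate. For suitable divergence times the estimate misses at least $n/36$ of the true splits, and for a caterpillar it misses all but $O(\log n)$ of them. This holds under a strict clock and a constant population size. It extends to symmetric models with any number of states, under a mild bound on the rate when there are more than six states. We also show that five taxa already suffice for inconsistency, for every number of states and every rate. With four taxa and two states the method is always consistent.

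**Keywords:** species tree, multispecies coalescent, concatenation, maximum likelihood, statistical inconsistency

## 1. Introduction

Genes sampled from the same species need not share a history. Under the multispecies coalescent each gene has its own random tree, and its sequences evolve along that tree. A common way to estimate the species tree ignores the first source of randomness: the alignments are joined end to end, and a single tree is fitted by maximum likelihood (ML).

Simulations by Kubatko and Degnan [6], and later by Mendes and Hahn [7], showed that this procedure can favour a wrong tree. Roch and Steel [12] gave the first proof. They took a six-taxon caterpillar with short edges and let the mutation rate tend to zero, so that likelihood is governed by parsimony. They conjectured that inconsistency extends to any number of leaves. Bryant and Hahn [1] have questioned the realism of the parameters in this example.

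Later theory has mostly concerned related estimators. Rickert, Fan and Hahn [10] studied concatenated parsimony under infinite-sites mutation. They found it inconsistent for unrooted trees with six or more taxa, but consistent with five. Mikheev and Miheev [9] studied parsimony applied to gene tree topologies. Roch, Nute and Warnow [11] proved inconsistency for fully partitioned likelihood with genes of bounded length. On the positive side, concatenated ML with a clock is consistent for three taxa [2], and four-taxon ML is consistent when the likelihood includes the coalescent [14]. For ordinary concatenated ML, we know of no inconsistency theorem beyond that of [12].

This leaves several questions. Is the failure special to certain topologies, or to small mutation rates? How wrong can the estimate be? How few taxa are needed? A reduction to parsimony cannot treat general rates, and by [10] it cannot reach five taxa.

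We address these questions by working with the likelihood itself. Theorem 1 proves the conjecture of [12] for all $n\ge5$, in a much stronger form. Theorem 2 shows that it fails for $n=4$ with two states. The proof of Theorem 1 fixes the mutation rate and lengthens the pendant edges. It draws on three earlier ideas: expanding the expected log-likelihood of a mixture around a degenerate tree, as in Štefankovič and Vigoda [13]; the local structure of least squares with multiplicative weights, due to Mihaescu and Pachter [8]; and, as in [12], Ewens' sampling formula [4].

## 2. Definitions and main results

The setting is as follows.

- The species tree has a rooted binary topology $T$ on $[n]=\{1,\dots,n\}$. Its leaves have height $0$, and heights increase strictly towards the root. All populations have the same size, and time is scaled so that two lineages in one population coalesce at rate $1$.
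- There are $g$ independent gene trees, drawn from the multispecies coalescent with one lineage per species. On each, $\ell$ sites evolve independently under the symmetric $r$-state model. That is, the root state is uniform, and along each lineage the state is redrawn uniformly from $[r]$ at rate $\theta/2$. Actual substitutions thus occur at rate $\theta(r-1)/(2r)$.
- An *ML tree* is an unrooted binary topology that maximizes the likelihood of the $g\ell$ sites, treated as i.i.d. under the symmetric $r$-state model on one tree. Edge lengths are optimized over $[0,\infty]$.

Given $r$ and $\theta$, call $T$ *$k$-misleading* if there is a non-empty open set of heights with the following property. For each choice in this set there is $c>0$ such that, for all $g$ and $\ell$,
$$\mathbb P(\text{every ML tree lacks at least $k$ of the splits of } T)\ \ge\ 1-2r^ne^{-cg}.$$

A *fork* of $T$ is an interior vertex, other than the root, with no leaf among its children. If $T$ has no fork, its unrooted topology is a caterpillar. We will use the condition
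$$(r-6)\,\theta<r+6. \tag{1}$$
It holds for all $\theta$ when $r\le6$, and for all $r$ when $\theta\le1$.

**Theorem 1.** *Let $r\ge2$ and $\theta>0$.*

*(a) Under (1), every $T$ on $n\ge6$ taxa is $(n/36)$-misleading.*

*(b) Under (1), every $T$ on $n\ge6$ taxa whose unrooted topology is a caterpillar is $(n-3-5\ln n)$-misleading. So at most $5\ln n$ of its $n-3$ non-trivial splits are recovered.*

*(c) With or without (1), every $T$ that has a fork is $1$-misleading. This includes the five-taxon tree $(((a,b),(c,d)),e)$.*

The theorem of [12] follows from (a) with $n=6$, $T$ a caterpillar and $\theta$ small. The next result shows that the five taxa in (c) cannot be reduced to four.

**Theorem 2.** *Let $n=4$ and $r=2$. Fix any $T$, any heights and any $\theta>0$, and allow each population its own size. Then there is $c>0$ such that, for all $g$ and $\ell$, the unrooted topology of $T$ is the unique ML tree with probability at least $1-32e^{-cg}$.*

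## 3. Heuristic argument and a key preliminary result

When the pendant edges are long, the leaves are weakly correlated. The log-likelihood is then, to leading order, a weighted least squares fit to pairwise distances. These distances are exactly additive on the species tree, so the leading term does not choose among the resolutions of a polytomy.

The tie is broken at higher order. The coalescent produces correlations among four leaves that a star tree cannot reproduce, and this rewards interior edges even where the species tree has none. ML weighs this reward against the least squares penalty. Proposition 1 analyses the resulting quadratic problem and shows that only balanced resolutions can win. By continuity, they still win when the polytomy is replaced by very short edges forming some other resolution.

Let $S$ be an unrooted tree on $[n]$ with path metric $\delta^0$. Its interior edges have positive length, and its pendant edges may have length zero. Let $W$ be a binary refinement of $S$. Call an edge of $W$ *new* if its split is not in $S$, and *old* otherwise. For $z\in\mathbb R^{E(W)}$, let $\delta_{ij}(z)$ be the sum of $z$ along the path from $i$ to $j$, and put
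$$H(z,z')=\sum_{i<j}e^{-2\delta^0_{ij}}\,\delta_{ij}(z)\,\delta_{ij}(z').$$
This form is positive definite, because path lengths determine edge lengths. Given numbers $b_e$ on the new edges, define
$$\Gamma_b(W)=\max\Big\{\sum_{e\text{ new}}b_ez_e-\tfrac12H(z,z)\ :\ z_e\ge0\text{ for all new }e\Big\}.$$

Consider a new edge $e$. Write $AB|CD$ for the leaf sets of the four branches around it, and let $v$ be the vertex of $S$ to which it contracts. Put
$$u_i=e^{-2\delta^0(v,i)},\qquad U_X=\sum_{i\in X}u_i,\qquad \Pi=U_AU_BU_CU_D.$$
Number the pairings $AB|CD$, $AC|BD$, $AD|BC$ as $1,2,3$, and let
$$M_1=U_AU_B+U_CU_D,\quad M_2=U_AU_C+U_BU_D,\quad M_3=U_AU_D+U_BU_C.$$
Set $y_2=1/M_2$, $y_3=1/M_3$, $\sigma=y_2+y_3$ and $y_1=-\sigma$. If branches $X,Y$ are paired in pairing $j$, write $y_{XY}=y_j$ and $\rho_{XY}=y_{XY}/(U_XU_Y)$.

The following lemma is a form of the least squares edge formula in [8].

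**Lemma 1.** *There is a vector $z$, supported on $e$ and the four adjacent edges, with $\delta_{ij}(z)=\rho_{XY}$ for $i\in X$, $j\in Y$ and $X\ne Y$. It satisfies:*

*(i) $\sum_j u_j\delta_{ij}(z)=0$ for every leaf $i$;*

*(ii) $H(z,z')=0$ whenever $z'_e=0$;*

*(iii) $z_e=(1+\sigma M_1)/(2\Pi)$ and $H(z,z)=2\sigma z_e$.*

*Proof.* The two values of $\rho$ in pairing $j$ sum to $y_jM_j/\Pi$. These sums agree for $j=2,3$, so $z$ exists, and $z_e$ is half the difference between the sums for $j=2$ and $j=1$.

Within a branch $\delta_{ij}(z)=0$, and across branches $e^{-2\delta^0_{ij}}=u_iu_j$. For $i\in X$, the sum in (i) is $(y_1+y_2+y_3)/U_X=0$. Every edge other than $e$ has one side contained in a single branch. Multiplying (i) by $u_i$ and summing over that side gives (ii). Finally, $H(z,z)=\sum_jy_j^2M_j/\Pi=\sigma(1+\sigma M_1)/\Pi$. ∎

A *star clade* of $S$ is a set $V$ of $m\ge3$ leaves joined by edges of length zero to a vertex $v$ that has exactly one further edge. Put $u_V=\sum_{j\notin V}e^{-2\delta^0(v,j)}$ and
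$$J_V(k)=\binom k2\left[\binom{m-k}2+(m-k)u_V\right].$$
This polynomial vanishes at $k=0,1,m$.

**Proposition 1.** *Suppose that $S$ is binary except at the vertices of some disjoint star clades. For a new edge $e$ cutting off $k$ leaves of a star clade $V$, put $J_e=J_V(k)$. If $W$ maximizes $\Gamma_J$ among the binary refinements of $S$, then every new edge $AB|CD$ of $W$ satisfies*
$$(U_A-U_D)(U_B-U_C)\ge0\quad\text{and}\quad(U_A-U_C)(U_B-U_D)\ge0. \tag{2}$$

*Proof.* Let $W$ be any binary refinement, $e$ a new edge within $V$, and $z$ the vector of Lemma 1. Name the branches so that $D$ contains $[n]\setminus V$. Write $a,b,c,d$ for $U_A,U_B,U_C,U_D$, and $N=a+b+c+d=m+u_V$.

Each of the five edges $f$ supporting $z$ cuts off a subset of $V$, of size $k_f\in\{a,b,c,a+b,a+b+c\}$. Since $J_V$ vanishes on old edges, the linear part of the objective at $z$ is $L=\sum_fz_fJ_V(k_f)$. Now
$$4J_V(k)=k(k-1)(k-m)(k-m+1-2u_V)$$
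differs from $k^2(N-k)^2$ by a linear combination of $k$ and $k(N-k)$. Neither of these contributes, because
$$\sum_fz_fk_f=\sum_{X\ne D}U_X\rho_{XD}=0,\qquad\sum_fz_fk_f(N-k_f)=\sum_{\{X,Y\}}y_{XY}=0 .$$

Put $K=\sum_{\{X,Y\}}U_XU_Y-\sum_XU_X^2$. For any real lengths $z_f$ on the five edges, with path lengths $\rho_{XY}$, we have
$$\sum_fz_fk_f^2(N-k_f)^2=\sum_{\{X,Y\}}U_XU_Y(U_X^2+U_Y^2+K)\rho_{XY}-3\Pi(\rho_{AB}+\rho_{CD}). \tag{3}$$
By linearity and symmetry, it suffices to check (3) for a unit length on the edge leading to $A$, and for a unit length on $e$. In these two cases the right side is
$$a\big[(b+c+d)(a^2+K)+b^3+c^3+d^3-3bcd\big]=a^2(b+c+d)^2$$
and
$$(a+b)(c+d)\big[a^2-ab+b^2+c^2-cd+d^2+K\big]=(a+b)^2(c+d)^2,$$
as required.

For our $z$, the sum on the right of (3) is a multiple of $y_1+y_2+y_3=0$, and the last term equals $3\sigma M_1$. Hence $L=\frac34\sigma M_1$.

Now drop the sign constraints in $\Gamma_J(W)$. By Lemma 1(ii), the problem separates into the subspace $\{z'_e=0\}$ and the line through $z$. The $e$-coordinate of the maximizer is therefore $z_eL/H(z,z)=3M_1/8>0$. This holds for every new edge, so dropping the constraints does not change the maximum. The line contributes
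$$\frac{L^2}{2H(z,z)}=\frac{9\Pi}{32}\left(M_1-\frac1{M_1^{-1}+M_2^{-1}+M_3^{-1}}\right).$$
The subspace contributes the same amount for $W$ and for the two trees obtained by a nearest-neighbour interchange at $e$. So a maximizing $W$ has $M_1\ge M_2$ and $M_1\ge M_3$, which is (2). ∎

## 4. Proof of Theorem 1

Let $S$ be a species tree obtained from $T$ by contracting edges, where interior vertices may have height zero. Let $S_t$ be $S$ with every pendant edge extended by time $t$. We also regard $S$ as an unrooted tree, with lengths equal to $\theta/2$ times the durations, so that Section 3 applies. We use the following notation.

- $\mathrm E$ is the average over a uniform pattern $\chi\in[r]^n$, and $\langle f,f'\rangle=\mathrm E[ff']$. Densities are taken with respect to the uniform distribution.
- $P$ is the density of one site under the coalescent on $S_t$.
- $\eta=e^{-\theta t/2}/\sqrt{1+\theta}$. All asymptotics are for $\eta\to0$, with $S$, $r$ and $\theta$ fixed.
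- On a fitted tree $W$, an edge of length $x$ carries no redraw with probability $e^{-x}$. We write interior lengths as $w_e$ and pendant lengths as $w_e-\ln\eta$. The resulting density is $F_w$.
- $\Lambda(w)=\mathrm E[P\ln F_w]$, and $\Lambda^*(W)$ is its maximum over edge lengths on $W$. A topology is *optimal* if it maximizes $\Lambda^*$.
- $w^0$ is the vector of edge lengths of $S$, extended by zero on new edges. For $I\subseteq[n]$, $\lambda(I)$ is the total length of the subtree of $S$ spanned by $I$.

For small $\eta$ the density $P$ is positive, and it suffices to study optimal topologies.

**Claim 1 (Reduction to the contracted tree).** *If, for some $t>0$ with $P>0$, every optimal topology lacks at least $k$ splits of $T$, then $T$ is $k$-misleading.*

*Proof.* As a function of the pattern distribution, $\Lambda^*(W)$ is a supremum of linear functions and is finite on the open simplex. It is therefore convex and continuous there. So there is an open neighbourhood $\mathcal N$ of $P$ in which every maximizing topology is optimal for $P$.

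The pattern distribution is continuous in the heights, including when edges shrink to zero. Indeed, moving each height by at most $\varepsilon$ changes the coalescence rates only on a set of times of measure $O(\varepsilon)$. Thus all valid heights for $T$ close enough to those of $S_t$ give a distribution in $\mathcal N$.

Fix such heights. The empirical frequency of a pattern is an average of $g$ independent variables in $[0,1]$, one per gene. As in [12], Hoeffding's inequality [5] shows that all frequencies are within $\varepsilon$ of their means with probability at least $1-2r^ne^{-2g\varepsilon^2}$, whatever $\ell$ is. For small $\varepsilon$, the empirical distribution then lies in $\mathcal N$. ∎

We next compare $P$ with $F_{w^0}$. Every function of $\chi$ is a sum of orthogonal *components* indexed by $I\subseteq[n]$. The $I$-component depends only on $(\chi_i)_{i\in I}$ and averages to zero over each of these variables. Put
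$$\phi(s,s')=r\mathbf 1\{s=s'\}-1,\qquad\psi_I(\chi)=\frac1r\sum_{s\in[r]}\prod_{i\in I}\phi(s,\chi_i).$$

In both models, cutting the tree at its redraws partitions the leaves into blocks, and the blocks receive independent uniform states. Given the partition, the $I$-component of the density is the product of $\psi_{I\cap Q}$ over the blocks $Q$. It vanishes if some $I\cap Q$ is a singleton. Consequently
$$P=1+\sum_{|I|\ge2}\eta^{|I|}p_I,\qquad F_w=1+\sum_{|I|\ge2}\eta^{|I|}f_I(w),$$
where $p_I$ and $f_I(w)$ do not depend on $\eta$, and $f_I$ is analytic in $w$. If $I$ spans total $w$-length $\lambda$, then
$$f_I(w)=e^{-\lambda}\psi_I\quad(|I|=2,3),\qquad f_I(w)=e^{-\lambda}\big(\psi_I+(e^x-1)\psi_{ij}\psi_{kl}\big)\quad(|I|=4), \tag{4}$$
where in the second case $I$ induces the quartet $ij|kl$ with central length $x$.

Averaging $\phi(s,\cdot)\phi(s',\cdot)$ gives $\phi(s,s')$. It follows that, for distinct $i,j,k,l$,
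$$\begin{gathered}\langle\psi_{ij},\psi_{ij}\rangle=\langle\psi_{ij}\psi_{kl},\psi_{ik}\psi_{jl}\rangle=r-1,\\ \langle\psi_{ijk},\psi_{ijk}\rangle=\langle\psi_{ijk},\psi_{ij}\psi_{ik}\rangle=(r-1)(r-2),\\ \langle\psi_{ijkl},\psi_{ij}\psi_{kl}\rangle=\langle\psi_{ij}\psi_{kl},\psi_{ij}\psi_{kl}\rangle=(r-1)^2,\\ \langle\psi_{ijkl},\psi_{ijkl}\rangle=(r-1)(r^2-3r+3).\end{gathered} \tag{5}$$

**Claim 2 (Misfit of the tree model).** *Let $\Delta_I=p_I-f_I(w^0)$. If $|I|=2$, then $\Delta_I=0$. If $|I|=3$, then*
$$\Delta_I=-\gamma e^{-\lambda(I)}\psi_I,\qquad\gamma=1-\frac{2\sqrt{1+\theta}}{2+\theta}>0.$$
*If $I=\{i,j,k,l\}$ has at least three leaves in one star clade, then*
$$\big\langle\Delta_I,\ \tfrac13\psi_I+\psi_{ij}\psi_{kl}\big\rangle=\kappa e^{-\lambda(I)},\qquad\kappa=\frac{\theta r(r-1)\,[\,r+6-(r-6)\theta\,]}{3(2+\theta)(3+\theta)}.$$

Note that (1) says exactly that $\kappa>0$.

*Proof.* Suppose that $k$ lineages start in one population, which a further lineage, also started at time zero, joins at time $s$. Let $q_k(s)$ be the probability that all $k+1$ lie in one block. For $k=3$, let $\tilde q(s)$ be the probability of a specified partition into two pairs. Ewens' formula [4] gives
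$$q_1(0)=\frac1{1+\theta},\quad q_2(0)=\frac{2q_1(0)}{2+\theta},\quad q_3(0)=\frac{3q_2(0)}{3+\theta},\quad\tilde q(0)=\frac{\theta\,q_1(0)}{(2+\theta)(3+\theta)}.$$
Conditioning on the first event, backwards in time, gives
$$\begin{gathered}q_1'=-\theta q_1,\qquad q_2'=q_1-(1+\tfrac32\theta)q_2,\\ q_3'=3q_2-(3+2\theta)q_3,\qquad\tilde q'=q_1-q_2-(3+2\theta)\tilde q .\end{gathered}$$
Substitution shows that each solution is $e^{-\theta s}$ times its initial value.

Each set $I$ in the claim is in this situation from the first height at which two of its lineages can meet. Below that height, none of its lineages may carry a redraw. So under $S$, each partition of $I$ without singletons has probability $e^{-\lambda(I)}$ times its Ewens probability. Multiplying by $(1+\theta)^{|I|/2}$ gives $p_I$, and (4) gives the first two assertions.

For four leaves, put $\Psi=\psi_{ij}\psi_{kl}+\psi_{ik}\psi_{jl}+\psi_{il}\psi_{jk}$. Then
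$$\Delta_I=e^{-\lambda(I)}\left(\frac{(1+\theta)(6\psi_I+\theta\Psi)}{(2+\theta)(3+\theta)}-\psi_I\right)=\frac{\theta e^{-\lambda(I)}\big[(1-\theta)\psi_I+(1+\theta)\Psi\big]}{(2+\theta)(3+\theta)}.$$
By symmetry, the required inner product is $\frac13\langle\Delta_I,\psi_I+\Psi\rangle$. By (5), $\langle\psi_I,\psi_I+\Psi\rangle=r^2(r-1)$ and $\langle\Psi,\psi_I+\Psi\rangle=6r(r-1)$. The formula follows. ∎

The next claim reduces the global optimization to the quadratic problem of Section 3.

**Claim 3 (Quadratic approximation of the likelihood).** *For small $\eta$ the following hold.*

*(i) Every optimal topology refines $S$.*

*(ii) Among edge lengths on $S$, the function $\Lambda$ has a unique maximizer $w^1$. It satisfies $w^1=w^0+O(\eta^2)$, and the derivatives of $\Lambda$ in the old edges vanish there. For any binary refinement, the Hessian of $\Lambda$ on the segment from $w^0$ to $w^1$ is $-(r-1)\eta^4(H+O(\eta^2))$.*

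*(iii) Let $W$ refine $S$, and let $G(e)=\partial\Lambda/\partial w_e$ at $w^1$. Suppose that $\nu\in\{7,8\}$ and $G(e)=\eta^\nu(b_e+o(1))$ for every new edge $e$. Then*
$$\Lambda^*(W)=\Lambda(w^1)+\eta^{2\nu-4}\left(\frac{\Gamma_b(W)}{r-1}+o(1)\right).$$

*Proof.* Claim 2 gives $P-F_{w^0}=O(\eta^3)$, so the Kullback–Leibler divergence satisfies $\mathrm{KL}(P\|F_{w^0})=O(\eta^6)$. Consider any topology and any $w$ with $\Lambda(w)\ge\Lambda(w^0)$. Then $\mathrm{KL}(P\|F_w)=O(\eta^6)$ too, and Pinsker's inequality gives $P-F_w=O(\eta^3)$.

Comparing components on pairs yields $\delta_{ij}(w)=\delta^0_{ij}+O(\eta)$. By the four-point condition, the topology displays every quartet resolved in $S$, so it refines $S$. This proves (i). Since path lengths determine edge lengths, we also get $|w-w^0|\le C\eta$ for a constant $C$.

We may therefore work in the ball of radius $2C\eta$ about $w^0$, where the only binding constraints are $w_e\ge0$ for new $e$. Expanding the logarithm and using orthogonality gives
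$$\Lambda(w)=(r-1)\eta^4\sum_{i<j}\Big(e^{-\delta^0_{ij}-\delta_{ij}(w)}-\tfrac12e^{-2\delta_{ij}(w)}\Big)+\eta^6R(\eta,w),$$
with $R$ analytic near $(0,w^0)$. Hence the gradient at $w^0$ is $O(\eta^6)$, and the Hessian is
$$-(r-1)\eta^4\big(H+O(|w-w^0|+\eta^2)\big).$$
Strong concavity on the ball now gives (ii).

For (iii), substitute $w=w^1+\eta^{\nu-4}z$. Uniformly on the ball,
$$\frac{\Lambda(w)-\Lambda(w^1)}{\eta^{2\nu-4}}=\sum_{e\text{ new}}b_ez_e-\frac{r-1}2H(z,z)+o(|z|+|z|^2).$$
Since $H$ is positive definite, the maximum is attained at bounded $z$, and (iii) follows. ∎

It remains to compute $G(e)$. For a star clade, symmetry removes all terms below order $\eta^8$.

**Claim 4 (Gain from resolving a star clade).** *If the new edge $e$ cuts off $k$ leaves of a star clade $V$, then $G(e)=\kappa\eta^8J_V(k)+O(\eta^9)$.*

*Proof.* For $A\subseteq V$, let $\partial_A$ denote differentiation in the length of an edge cutting off $A$, with $\partial_\emptyset=0$. Put $G(A)=\partial_A\Lambda(w^1)$. By uniqueness, $w^1$ is invariant under permutations of $V$, so $G(A)$ depends only on $k=|A|$. It vanishes for $k=0,1,m$.

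Write $F=F_{w^1}$ and $Z=P/F-1$. Since $\mathrm E[\partial_AF]=0$,
$$G(A)=\sum_I\eta^{|I|}\langle Z_I,\partial_Af_I(w^1)\rangle,$$
where $Z_I$ is the $I$-component of $Z$. As $P-F=O(\eta^3)$ and $F=1+O(\eta^2)$, we have $Z=P-F+O(\eta^5)$.

Call a function of $A$ *quadratic* if it is a polynomial of degree at most two in the indicators $\mathbf 1\{i\in A\}$, with coefficients that may depend on $\eta$. The number $s_I(A)$ of pairs in $I$ separated by $A$ is quadratic. There are four kinds of terms.

- If $|I|\ge5$, then $Z_I=O(\eta^5)$, and the term is $O(\eta^{10})$.
- If $|I|\in\{2,3\}$, then (4) gives $\partial_Af_I=-s_I(A)f_I/(|I|-1)$, so the term is quadratic.
- If $|I|=4$ and $|I\cap V|\le2$, the term depends on at most two indicators, so it is quadratic.
- If $|I|=4$ and $|I\cap V|\ge3$, the term is $\eta^8\langle\Delta_I,\partial_Af_I(w^0)\rangle+O(\eta^9)$.

In the last case, (4) gives
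$$\partial_Af_I(w^0)=e^{-\lambda(I)}\Big[-\tfrac13s_I(A)\psi_I+\mathbf 1\{|A\cap I|=2\}\big(\tfrac13\psi_I+\psi_{A\cap I}\psi_{I\setminus A}\big)\Big].$$
The first part is quadratic. By Claim 2, the second contributes $\kappa\eta^8e^{-2\lambda(I)}$ when $|A\cap I|=2$. The sum of $e^{-2\lambda(I)}$ over these sets $I$ is $J_V(k)$.

Averaging over all $A$ of size $k$ turns a quadratic function into a polynomial of degree at most two in $k$. Thus
$$G(A)=Q(k)+\kappa\eta^8J_V(k)+O(\eta^9)$$
for such a polynomial $Q$. Both $G$ and $J_V$ vanish at $k=0,1,m$. So $Q$ is $O(\eta^9)$ at three points, and hence on all of $\{0,\dots,m\}$. ∎

To dispense with (1) in part (c), we use the misfit on triples instead.

**Claim 5 (A fork with three or more states).** *If $r\ge3$ and $T$ has a fork, then $T$ is $1$-misleading.*

*Proof.* Let $v$ be the fork. Let $A,B$ be the two clades below one child, $C$ the clade of the other child, and $D$ the remaining leaves. Form $S$ by contracting only the edge $AB|CD$. We choose its heights below.

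Fix one of the three binary refinements of $S$. Let $e$ be its new edge and $z$ the vector of Lemma 1. By Claim 3(ii) and Lemma 1(ii),
$$z_eG(e)=\partial_z\Lambda(w^1)=\partial_z\Lambda(w^0)+O(\eta^8).$$
Write $\Delta_3$, $f_2$, $f_3$ for the sums of $\Delta_I$ or $f_I(w^0)$ over sets of the indicated size. With $F=F_{w^0}$,
$$\partial_z\Lambda(w^0)=\mathrm E\Big[(P-F)\frac{\partial_zF}F\Big]=\eta^6\langle\Delta_3,\partial_zf_3\rangle-\eta^7\langle\Delta_3,f_2\,\partial_zf_2\rangle+O(\eta^8).$$

Put $a(x,y)=e^{-\delta^0(x,y)}$ and $a_i=a(v,i)$, so that $u_i=a_i^2$. Let $o$ denote the median of the leaves $i,j,k$. By (4), (5) and Claim 2, the last display equals
$$\gamma(r-1)(r-2)\sum_{i<j}u_iu_j\delta_{ij}(z)\sum_{k\ne i,j}a(o,k)^2\Big[\tfrac12\eta^6-\eta^7\big(a(o,i)+a(o,j)\big)\Big]+O(\eta^8). \tag{6}$$
Only pairs $i\in X$, $j\in Y$ in different branches contribute. By Lemma 1(i), any part of the inner sum of the form $\xi_i+\xi_j$ may be discarded.

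If $k\in X$, then $o$ depends only on $i$ and $k$, and we put $x_{ik}=\delta^0(v,o)$. The case $k\in Y$ is symmetric. For the other leaves $k$ we have $o=v$, and their total weight is $\sum_ku_k-U_X-U_Y$. It follows that the $\eta^6$ term can be discarded entirely. It also follows that $\sum_ka(o,k)^2(a(o,i)+a(o,j))$ reduces to
$$\beta_ia_j+\beta_ja_i,\qquad\text{where }\ \beta_i=\sum_{k\in X\setminus\{i\}}u_ke^{x_{ik}}-U_X.$$

By the clock, $a_i$ has a common value $a_0$ outside $D$, and is smaller on $D$. Replacing every $a_i$ by $a_i-a_0$ changes only a discardable term. Let bars denote $u$-weighted averages over a branch. Then (6) becomes
$$\gamma(r-1)(r-2)(a_0-\bar a_D)\,\eta^7\sum_{X\in\{A,B,C\}}y_{XD}\,\bar\beta_X+O(\eta^8). \tag{7}$$
The factor in front of the sum is positive.

For $i\in X\ne D$, we have $\beta_i=a_0^2\big[-1+\sum_{k\in X\setminus\{i\}}(e^{x_{ik}}-1)\big]$. Give $v$ height $1$, and give the interior vertices of $C$ heights below $1/2$. Place any interior vertices of $A$ and $B$ just below height $1$. Since $|C|\ge2$, this makes $\bar\beta_C>\max(\bar\beta_A,\bar\beta_B)$.

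The three coefficients $y_{XD}$ sum to zero, and the only negative one belongs to the branch that the refinement pairs with $D$. So the sum in (7) is negative for $T$, which pairs $C$ with $D$. It is positive for a refinement $W$ that pairs $D$ with a branch of least $\bar\beta$. In Claim 3(iii) with $\nu=7$, we therefore have $\Gamma_b(T)=0<\Gamma_b(W)$. Hence $T$ is not optimal for small $\eta$, and Claim 1 applies. ∎

Now assume (1), and let $S$ be as in Proposition 1. Claims 3 and 4 apply with $b=\kappa J$, and $\Gamma_b=\kappa^2\Gamma_J$ because $\kappa>0$. So, for small $\eta$, **every optimal topology refines $S$ and satisfies (2) at each new edge.** We apply this to two choices of $S$.

Call a vertex of an unrooted binary tree *lopsided* if its three branches have sizes $x\le y\le z$ with $y>2x$.

**Claim 6 (Two sources of error).** *Assume (1).*

*(i) If $T$ has $k_1$ forks with disjoint clades, then $T$ is $k_1$-misleading.*

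*(ii) If the unrooted topology of $T$ has $k_2$ lopsided vertices, then $T$ is $(k_2/2)$-misleading.*

*(iii) If that topology is a caterpillar and $n\ge6$, then $T$ is $\max(1,\,n-3-5\ln n)$-misleading.*

*Proof.* For (i), collapse each of the $k_1$ clades to a star clade at height zero. Place the other interior vertices so high that $u_V<1$ for each collapsed clade $V$.

At the fork of $V$, let $C$ be a largest child clade, let $A,B$ be the two clades below the other child, and let $D=[n]\setminus V$. Then $U_A<U_C$ and $U_B\ge1>U_D$, so this edge of $T$ violates (2). Every optimal topology therefore resolves each $V$ differently from $T$, and loses a split within each. Claim 1 gives (i).

For (ii) and (iii), collapse all of $T$ to height zero. Any $n-1$ leaves form a star clade, all interior edges are new, and $U_X=|X|$.

An optimal topology $W$ has no lopsided vertex. To see this, take a vertex with branch sizes $x\le y\le z$ and $y\ge2$, and let the second branch divide into parts of sizes $y_1\le y_2$. By (2), $(y_2-x)(y_1-z)\ge0$. Since $y_1<z$, we get $y_2\le x$, and hence $y\le2x$.

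It follows that $W$ lacks one of the three splits at each lopsided vertex of $T$. Each split belongs to at most two vertices, so Claim 1 gives (ii).

A caterpillar with $n\ge6$ has an edge with branch sizes $(1,2\,|\,1,n-4)$. This violates (2), so the caterpillar is not optimal.

Finally, root $W$ at a vertex whose branches all have at most $n/2$ leaves. At every other interior vertex, the two child clades are the two smallest branches. As the vertex is not lopsided, each holds at most $2/3$ of their union. Every path in $W$ thus has at most $2\log_{3/2}n<5\ln n$ interior edges. The non-trivial splits of a caterpillar are nested, so those that it shares with $W$ lie on one path of $W$. Claim 1 now gives (iii). ∎

**Claim 7 (Final argument).** *Under (1), every $T$ with $n\ge6$ is $(n/36)$-misleading.*

*Proof.* Either $T$ has a fork or it is an unrooted caterpillar, so it is $1$-misleading by Claim 6. We may therefore assume $n>36$.

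Call a vertex of the rooted tree *big* if its clade has at least four leaves. The minimal big vertices have disjoint clades. Each is either a fork, or has branch sizes $1,3,n-4$ and is lopsided. Let $k_1$ and $l_0$ count these two types, and let $l_1$ count all other lopsided vertices.

Assign each leaf to its lowest big ancestor $x$. There are three cases.

- The clade of $x$ has at most nine leaves. The maximal big clades of this kind are disjoint, and each contains a minimal big vertex. This accounts for at most $9(k_1+l_0)$ leaves.
- The clade of $x$ has at least ten leaves, and at least seven leaves lie outside it. One child then has at most three leaves and the other at least seven, so $x$ is lopsided. This accounts for at most $3l_1$ leaves.
- At most six leaves lie outside the clade of $x$. Such vertices lie on one path from the root. All leaves assigned to them lie outside the big child of the lowest of them, so there are at most nine.

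With $k_2=l_0+l_1$, we obtain
$$n\le9k_1+9k_2+9\le36\max(1,\,k_1,\,k_2/2).$$
Claim 6 completes the proof. ∎

Claim 7 is part (a) of Theorem 1, and Claim 6(iii) gives part (b). Part (c) follows from Claim 5 when $r\ge3$. When $r=2$, condition (1) always holds, and (c) follows from Claim 6(i). ∎

## 5. Proof of Theorem 2

Write the states as $\pm1$, and let $T$ be $(((a,b),c),d)$ or $((a,b),(c,d))$. The pattern distribution $p$ is positive. It is invariant under a global change of sign and under exchanging $a$ and $b$.

Let $m_I$ be the mean of $\prod_{i\in I}\chi_i$ under $p$, and put $x=m_{ab}$, $y=m_{cd}$ and $m=m_{abcd}$. For the balanced tree, label the taxa so that $x\ge y$. By the continuity and concentration argument of Claim 1, it suffices to show that $ab|cd$ achieves a strictly smaller Kullback–Leibler divergence from $p$ than the other two topologies.

**Claim 8 (Moment inequalities).** *We have $xy<m<y$ and $m_{ac}<x$. For the caterpillar, $m_{ad}=m_{bd}=y<m_{ac}$. For the balanced tree, $m_{ac}=m_{ad}=m_{bd}<y$.*

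*Proof.* For two leaves with coalescence time $\tau_{ij}$, we have $m_{ij}=\mathbb E e^{-\theta\tau_{ij}}$. This gives the comparisons between pairs.

For four leaves, let two lineages cancel each other when they coalesce. If the two cancellations occur at times $\tau$ and $\tau'$, then $m=\mathbb Ee^{-\theta(\tau+\tau')}$. Let $h$ be the height of the root and $\omega$ the pairwise coalescence rate above it. Put $c_1=\omega/(\omega+\theta)$ and $c_3=3\omega/(3\omega+\theta)$.

For the caterpillar, $\tau'$ is $\max(h,\tau)$ plus an independent exponential time of rate $\omega$, and $y=e^{-\theta h}c_1$. Hence
$$m/y=\mathbb Ee^{-\theta(\tau+(\tau-h)^+)}<1.$$
The variable $\tau+(\tau-h)^+$ has the same hazard rate as $\tau_{ab}$ until $c$ joins, and three times that rate afterwards. So $m/y>x$.

For the balanced tree, put $\alpha_1=\mathbb E[e^{-\theta\tau_{ab}};\tau_{ab}<h]$ and $\alpha_2=e^{-\theta h}\mathbb P(\tau_{ab}>h)$. Define $\alpha_1',\alpha_2'$ likewise for $c,d$. Then $x=\alpha_1+\alpha_2c_1$, $y=\alpha_1'+\alpha_2'c_1$, and
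$$m=\alpha_1'x+\alpha_2'c_1(\alpha_1+\alpha_2c_3).$$
Since $x<\alpha_1+\alpha_2c_3<1$, we get $xy<m<y$. ∎

Let $\mathcal I(s,s')$ be the mutual information of two $\pm1$ variables that have means $s,s'$ and whose product has mean $m$.

**Claim 9 (The wrong topologies).** *Every distribution $q$ on $ac|bd$ or $ad|bc$ has $\mathrm{KL}(p\|q)\ge\mathcal I(m_{ac},m_{bd})>\mathcal I(x,y)$.*

*Proof.* By symmetry, consider $ac|bd$. Under $q$, the products $\chi_a\chi_c$ and $\chi_b\chi_d$ depend on edge-disjoint paths, so they are independent. The data processing inequality gives the first bound.

Mutual information is convex in the joint law when one marginal is fixed. So $s\mapsto\mathcal I(s,y)$ is convex on its interval of definition. It vanishes only at $s=m/y$, which lies in $(x,1)$. It is therefore strictly decreasing for $s\le x$. This settles the caterpillar.

For the balanced tree, $\mathcal I(s,s)$ is defined for $0<s\le y$, because $m>y^2$. We have $\mathcal I(x,y)\le\mathcal I(y,y)$, and
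$$\frac d{ds}\mathcal I(s,s)=\operatorname{artanh}\frac{2s}{1+m}-\operatorname{artanh}\frac{2s}{1+s^2}<0 .$$
Since $m_{ac}=m_{bd}<y$, the claim follows. ∎

**Claim 10 (The true topology).** *Some distribution $p^*$ on $ab|cd$ has $\mathrm{KL}(p\|p^*)=\mathcal I(x,y)$.*

*Proof.* Put $\xi=\chi_a\chi_b$ and $\zeta=\chi_c\chi_d$. Obtain $p^*$ from $p$ by making $\xi$ and $\zeta$ independent, keeping their marginals and the conditional law of $\chi$ given $(\xi,\zeta)$. Then $\mathrm{KL}(p\|p^*)=\mathcal I(x,y)$. Moreover, $p^*$ has the two symmetries of $p$, and $m^*_{ab}=x$, $m^*_{cd}=y$, $m^*_{abcd}=xy$.

Given $\xi=-1$ and $\zeta$, the product $\chi_a\chi_c$ has mean zero, by exchanging $a$ and $b$. Given $\xi=1$ and $\zeta=\pm1$, its mean is
$$\mu_\pm=\frac{2(m_{ac}\pm m_{ad})}{1+x\pm(y+m)}.$$
Thus $m^*_{ac}=\pi_++\pi_-$ and $m^*_{ad}=\pi_+-\pi_-$, where $\pi_\pm=\frac14(1+x)(1\pm y)\mu_\pm$.

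We have $0\le\mu_-\le\mu_+$. For the balanced tree this holds because $\mu_-=0$. For the caterpillar, the upper bound reduces to $m_{ac}(y+m)\le y(1+x)$, which follows from Claim 8. Hence $m^*_{ad}>0$, and $\rho=m^*_{ac}/m^*_{ad}$ lies in $[1,1/y]$.

Since $m>xy$, we also have $\pi_+\le\frac12(m_{ac}+m_{ad})$ and $\pi_-\ge\frac12(m_{ac}-m_{ad})$. So $m^*_{ac}m^*_{ad}\le m_{ac}m_{ad}<xy$. The five numbers
$$\sqrt x,\quad\sqrt x,\quad\sqrt{y\rho},\quad\sqrt{y/\rho},\quad\sqrt{m^*_{ac}m^*_{ad}/(xy)}$$
therefore lie in $(0,1]$. Take them as the values of $e^{-\text{length}}$ on the edges to $a,b,c,d$ and on the central edge of $ab|cd$. This tree has the same moments as $p^*$, so its distribution is $p^*$. ∎

Claims 9 and 10 prove Theorem 2.

## 6. Concluding comments

For binary and Jukes–Cantor data, no topology on six or more taxa and no mutation rate guarantees the consistency of concatenated ML. The cause is a preference for balanced trees, expressed by (2), which persists when the interior edges concerned carry no signal at all.

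Like the example in [12], ours are limiting constructions. They use some very short interior edges and long pendant edges, and we have not estimated the size of the region where the method fails.

Three cases remain open. Theorem 1 does not cover topologies without a fork when $r\ge7$ and $\theta\ge(r+6)/(r-6)$, where $\kappa$ is no longer positive. It does not cover the two five-taxon topologies without a fork. Finally, Theorem 2 is proved only for two states, and the four-taxon Jukes–Cantor case appears to need a different argument. It would also be interesting to compare the region of failure with the anomaly zone of gene trees [3].

## References

[1] D. Bryant and M. W. Hahn. The concatenation question. In *Phylogenetics in the Genomic Era*, Chapter 3.4, 2020.

[2] M. DeGiorgio and J. H. Degnan. Fast and consistent estimation of species trees using supermatrix rooted triples. *Mol. Biol. Evol.* 27 (2010), 552–569.

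[3] J. H. Degnan and N. A. Rosenberg. Discordance of species trees with their most likely gene trees. *PLoS Genet.* 2 (2006), e68.

[4] W. J. Ewens. The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.* 3 (1972), 87–112.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[6] L. S. Kubatko and J. H. Degnan. Inconsistency of phylogenetic estimates from concatenated data under coalescence. *Syst. Biol.* 56 (2007), 17–24.

[7] F. K. Mendes and M. W. Hahn. Why concatenation fails near the anomaly zone. *Syst. Biol.* 67 (2018), 158–169.

[8] R. Mihaescu and L. Pachter. Combinatorics of least squares trees. arXiv:0802.2395, 2008.

[9] V. Mikheev and S. E. Miheev. Species trees forcing parsimony to fail. arXiv:1703.05810, 2017.

[10] D. A. Rickert, W.-T. Fan and M. W. Hahn. Inconsistency of parsimony under the multispecies coalescent. arXiv:2407.02634, 2024.

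[11] S. Roch, M. Nute and T. Warnow. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. *Syst. Biol.* 68 (2019), 281–297.

[12] S. Roch and M. Steel. Likelihood-based tree reconstruction on a concatenation of alignments can be positively misleading. arXiv:1409.2051, 2014. Published, with a modified title, in *Theor. Popul. Biol.* 100 (2015), 56–62.

[13] D. Štefankovič and E. Vigoda. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. arXiv:q-bio/0609038, 2006.

[14] M. Wascher and L. Kubatko. Consistency of SVDQuartets and maximum likelihood for coalescent-based species tree estimation. *Syst. Biol.* 70 (2021), 33–48.
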